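# Minimax Regret for Bandits with Clustered Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $\sqrt{\log T}$, how the minimax regret of a bandit with clustered arms depends on the quality of the clustering. Assume strong dominance, and let $\gamma$ be the average ratio of the width of the optimal cluster to its distance from another cluster. For $K+1$ clusters of $A$ arms the rate is $\sqrt{(A+K+K\min\{\gamma\sqrt A,A\})T}$. Hence no algorithm satisfies the instance-independent bound stated by Carlsson, Dubhashi and Johansson (2021), although their two-level Thompson sampling attains the correct rate up to logarithms. On deep $b$-ary trees the rate is $(1+\gamma)^{3/2}\sqrt{bT}$, whatever the depth. Finally, we show that hierarchical Thompson sampling can be polynomially worse than ignoring the tree, even when strong dominance holds on every level.

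## 1 Introduction

A learner who chooses among $N$ unrelated arms for $T\ge N$ rounds must accept regret of order $\sqrt{NT}$ in the worst case [Auer et al., 2002]. If the arms come in known clusters, such as the categories of a product catalogue, she may hope to discard whole clusters without examining their members.

Carlsson, Dubhashi and Johansson [2021], cited below as CDJ, study this under *strong dominance*: all arms of the optimal cluster beat all other arms. They propose a two-level Thompson sampling algorithm (TSC) and its extension to trees (HTS). For $K$ sub-optimal clusters, $A^*$ arms in the optimal cluster and average width-to-distance ratio $\gamma$, their Theorem 4 states that TSC has regret

$$O\Big(\sqrt{(A^*+K(1+\gamma))\,T\log T}\Big).\tag{1}$$

Their lower bound, $\Omega(\sqrt{(A^*+K)T})$, does not involve $\gamma$. In this work we ask which dependence on $\gamma$ is achievable.

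**Our Contributions.** We prove lower bounds for disjoint and hierarchical clusterings that are tight up to $\sqrt{\log T}$.

- For about $\sqrt N$ clusters of $\sqrt N$ arms and $\gamma=1$, the minimax rate is $N^{3/8}\sqrt T$, whereas (1) gives $N^{1/4}\sqrt{T\log T}$. So (1) fails for every algorithm (Theorem 3). We replace it by a bound showing that TSC is optimal up to logarithms (Theorem 2).
- We find the rate for every tree whose branching depends only on the level. On deep regular trees it grows like $\gamma^{3/2}$, and HTS attains it up to logarithms (Theorems 4 and 5).
- For an absolute constant $\alpha>0$, HTS can have regret of order $N^{\alpha}\sqrt{NT}$ on a binary tree with hierarchical strong dominance (Theorem 8). A recursive elimination algorithm avoids this loss (Theorem 6).

## 2 Minimax Regret with Clustered Arms

Arm $a$ gives Bernoulli rewards with mean $\mu_a$. There is a unique optimal arm $a^*$, with mean $\mu^*$, and $\Delta_a=\mu^*-\mu_a$. The regret of the plays $a_1,\dots,a_T$ is $R_T=\sum_t\Delta_{a_t}$. Throughout, $T\ge3$ and $\ell=\log T$. The learner knows one of the following structures.

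**Disjoint Clusters.** The arms are split into $K+1\ge2$ clusters. We view this as a tree with two levels below the root.

**Hierarchical Clustering.** The arms are the leaves of a tree, with the root on level $0$ and the leaves on level $L$. Each node on level $i-1$ has $b_i\ge2$ children. A node on level $i$ therefore has $A_i=b_{i+1}\cdots b_L$ arms below it, and $A_L=1$.

We identify a node $v$ with the set of arms below it. Let $N_{v,t}$ be the number of plays in $v$ up to time $t$, and let $R_{v,t}$ be the sum of their gaps. All proofs are in Appendix A.

### 2.1 Thompson Sampling on a Tree

In each round HTS walks from the root to a leaf. At the current node it draws $\theta_u\sim\mathrm{Beta}(1+S_u,1+F_u)$ independently for each child $u$, where $S_u$ and $F_u$ count the past successes and failures in $u$. It then moves to the child with the largest sample. TSC is HTS on a two-level tree.

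In the upper bounds for these two algorithms (Lemma 1, Theorems 2 and 4), all means lie in $[\eta,1-\eta]$ for some $\eta>0$, and $O(\cdot)$ hides a constant depending only on $\eta$. All other constants are absolute. Our lower bounds use only means in $[1/4,3/4]$.

### 2.2 Worst-Case Analysis of TSC

Let $C^*$ be the cluster of $a^*$. Write $A^*$ for its size and $w^*=\mu^*-\min_{a\in C^*}\mu_a$ for its width. For $C\ne C^*$, put $d_C=\min_{a\in C^*}\mu_a-\max_{a\in C}\mu_a$.

**Assumption 1 (Strong Dominance with Ratio $\gamma>0$).** Every $d_C$ is positive, and the ratios $\gamma_C=w^*/d_C$ satisfy $\frac1K\sum_{C\ne C^*}\gamma_C\le\gamma$.

The analysis must handle clusters with tiny $d_C$. Such a cluster looks as good as $C^*$ until the learner finds the good arms inside $C^*$. We show that Thompson sampling keeps visiting $C^*$ often enough in the meantime, which gives the following lemma.

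**Lemma 1.** *Let $v$ be a node with at most $T$ children, one of which, $v^*$, contains $a^*$. Put $y=\min_{a\in v^*}\mu_a$ and suppose that $\mu_a\le y$ for all $a\in v\setminus v^*$. Let*
$$W=\max_{t\le T}\frac{R_{v^*,t}^2}{\max\{1,N_{v^*,t}\}}.$$
*Under HTS there is a random variable $B$ with $\mathbb E[B]=O(\ell^2)$ such that, for all $t\le T$ and all children $u\ne v^*$,*
$$\sum_{\tau\le t:\ a_\tau\in u}(y-\mu_{a_\tau})\le\sqrt{\ell BN_{u,t}},\tag{2}$$
$$R_{u,t}\le\sqrt{(W+\ell)BN_{u,t}}.\tag{3}$$

Applying the lemma on both levels gives a finite-time bound in which the sizes of the sub-optimal clusters do not appear. Define
$$\Gamma=A^*+K+K\min\{\gamma\sqrt{A^*},\,A^*\}.$$

**Theorem 2.** *Under Assumption 1, TSC satisfies*
$$\mathbb E[R_T]=O\Bigg(\sqrt{T\ell^3\Big(A^*+\sum_{C\ne C^*}\min\{(1+\gamma_C)^2,\,A^*\ell^2\}\Big)}\Bigg)=O\big(\ell^{5/2}\sqrt{\Gamma T}\big).$$

### 2.3 Minimax Lower Bound for Disjoint Clustering

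No algorithm improves on $\Gamma$.

**Theorem 3.** *Consider $K+1$ clusters of $A^*\ge2$ arms each, and let $T\ge(1+1/\gamma)^2\Gamma$. For every policy there is an instance satisfying Assumption 1 on which $\mathbb E[R_T]=\Omega(\sqrt{\Gamma T})$.*

**Comparison with the Earlier Bound.** Take $K=A^*$ and $\gamma=1$. The lower bound is of order $N^{3/8}\sqrt T$, which exceeds (1) by a factor of order $N^{1/8}/\sqrt{\log T}$. This factor is unbounded, for example along $T=N$. Thus (1) cannot hold with an absolute constant.

The proof of (1) charges at most $\Delta$ per round to the clusters with $d_C<\Delta$. However, a play in such a cluster costs at least $(1+\gamma_C)d_C$, which can be much more than $\Delta$. Our result does not contradict the asymptotic instance-dependent bounds of CDJ.

**The Role of Cluster Quality.** A cluster contributes about $\min\{(1+\gamma_C)^2,A^*\}$ to the complexity. The learner can either resolve the distance $d_C$ or examine the arms individually. When only the average ratio is constrained, the hardest instances give ratio $\sqrt{A^*}$ to a fraction of about $\gamma/\sqrt{A^*}$ of the clusters. This produces the term $K\gamma\sqrt{A^*}$. Once $\gamma\ge\sqrt{A^*}$, the rate is $\sqrt{NT}$ and the clustering gives no worst-case benefit.

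### 2.4 Worst-Case Analysis of HTS

Let $\mathcal T_i^*$ be the node on level $i$ that contains $a^*$, and call $\mathcal T^*_{i-1}\setminus\mathcal T^*_i$ the $i$-th *layer*. Define
$$w_i=\mu^*-\min_{a\in\mathcal T_i^*}\mu_a,\qquad d_i=\min_{a\in\mathcal T_i^*}\mu_a-\max_{a\in\mathcal T^*_{i-1}\setminus\mathcal T_i^*}\mu_a .$$

**Assumption 2 (Hierarchical Strong Dominance with Ratio $\gamma>0$).** For $1\le i\le L$ we have $d_i>0$ and $w_i\le\gamma d_i$.

Put $g=1+\gamma$ and $\rho=1-1/g$. A *window* is a nonempty set of at most $g$ consecutive levels in $\{1,\dots,L\}$. The complexity $H$ of the tree is given by
$$h_i=b_i\min\{g^2,A_i\},\qquad H_I=\sum_{i\in I}h_i,\qquad H=\max_{\text{windows }I}H_I .$$
Define $H'$ in the same way from $h_i'=b_ig^2$ for $i<L$ and $h'_L=b_L$.

To *flatten* the tree, take the first level $m\ge1$ with $A_m\le g^2$ and make every arm a child of its ancestor on level $m-1$.

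**Theorem 4.** *Under Assumption 2, HTS has expected regret $O(\ell^{3/2}\sqrt{H'T})$. On the flattened tree it has expected regret $O(\ell^{3/2}\sqrt{HT})$.*

### 2.5 Minimax Lower Bound for Hierarchical Clustering

Let $\mathrm{lev}(a,\sigma)$ be the level of the last common ancestor of two leaves $a$ and $\sigma$. For a leaf $\sigma$ and a scale $\Delta$, consider the instance
$$\mu^\sigma_\sigma=\tfrac34,\qquad \mu^\sigma_a=\tfrac34-\Delta\rho^{\,\mathrm{lev}(a,\sigma)}\quad(a\ne\sigma).\tag{4}$$
For $i<L$ it has $w_i=\Delta\rho^i$ and $d_i=\Delta\rho^{i-1}/g$, so $w_i=\gamma d_i$. Since $w_L=0<d_L$, Assumption 2 holds.

**Theorem 5.** *Let $I$ be a window with first level $j$, and let $\Delta=\frac1{25}\min\{1,\rho^{1-j}\sqrt{H_I/T}\}$. For every policy there is a leaf $\sigma$ such that, on the instance (4),*
$$\mathbb E[R_T]\ge\frac1{1100}\min\Big\{\rho^{j-1}T,\ \sqrt{H_IT}\Big\}.$$
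*In particular, the minimax regret under Assumption 2 is $\Omega(\sqrt{HT})$ once $T\ge\rho^{2-2j}H$, where $j$ starts a maximizing window.*

**Regular Trees.** A complete $b$-ary tree with $L\ge g+2\log_bg$ has $H=H'=bg^2\lfloor g\rfloor$, attained with $j=1$. For every horizon, its minimax regret is therefore
$$\min\big\{T,\ (1+\gamma)^{3/2}\sqrt{bT}\big\}$$
up to logarithms in $T$, and unmodified HTS attains this. About $\gamma$ levels must be resolved to halve the gap to the optimum, and each contributes $b\gamma^2$ to $H$. Theorem 5 shows that looking ahead to deeper levels cannot reduce this total.

**Equal Ratios.** For $L=2$, the instances (4) have all $\gamma_C$ equal, and $H$ is of order $A^*+K\min\{g^2,A^*\}$. Taking $K=A^*=\gamma^2$ shows that (1) also fails when the ratios are equal.

## 3 Even and Uneven Exploration of a Tree

Flattening requires knowledge of $\gamma$. We now show that an algorithm which divides its visits evenly needs no flattening, while HTS does.

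In *hierarchical elimination*, each node runs successive elimination [Even-Dar et al., 2006] on its children. It passes its visits to its active children in cyclic order. After cycle $n$, it deactivates each child whose total reward is more than $4\sqrt{n\ell}$ below that of the best active child.

**Theorem 6.** *For arbitrary means in $[0,1]$, hierarchical elimination has expected regret $O(\sqrt{\Gamma T\ell})$ under Assumption 1 and $O(\sqrt{HT\ell})$ under Assumption 2.*

So Theorems 3 and 5 are tight up to $\sqrt{\log T}$. Moreover $H\le\sum_ib_iA_i\le2N$, so elimination never does much worse than $\sqrt{NT}$ under Assumption 2.

Thompson sampling divides its visits unevenly between two equally good children. The next lemma shows that this unevenness compounds along the tree, even though all levels react to the same rewards.

**Lemma 7.** *There are absolute constants $\alpha>0$ and $\kappa\ge1$ with the following property. If all $N$ arms of a complete binary tree have mean $1/2$, then under HTS every arm $a$ satisfies*
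$$\mathbb E\sqrt{N_{a,T}}\le\kappa\big(1+N^{-\alpha}\sqrt{T/N}\big).$$

A typical arm thus receives polynomially fewer plays than its share $T/N$, and a slightly better arm can go unnoticed.

**Theorem 8.** *For every complete binary tree with $N\ge2$ arms and every $T$, there is an instance with hierarchical strong dominance on which HTS has*
$$\mathbb E[R_T]=\Omega\big(\min\{T,\ N^{\alpha}\sqrt{NT}\}\big).$$

The worst-case regret of HTS is therefore still linear at $T\approx N^{1+2\alpha}$. At that horizon, standard Thompson sampling has regret $O(\sqrt{NT\log T})=O(TN^{-\alpha}\sqrt{\log N})$ on every instance [Agrawal and Goyal, 2017].

## 4 Related Work

Two-level policies for clustered arms go back to Pandey et al. [2007]. The closest work is CDJ, from which we take TSC, HTS, the dominance conditions and the parameter $\gamma$. Bouneffouf et al. [2019] show that a two-level UCB algorithm plays a cluster $O(\log T/d_C^2)$ times, which already suggests a quadratic dependence on $\gamma_C$ in upper bounds. Zhao et al. [2026] give a bound of this form for Gaussian TSC, with an additive term linear in $N$.

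Jedor et al. [2019] note that dominance alone leaves the minimax regret at $\sqrt{NT}$. This corresponds to $\gamma=\infty$ here. Eldowa et al. [2026] reach the same rate for tree-induced similarity with bandit feedback. The corralling bounds of Arora et al. [2021] need no dominance, but depend on the sizes of all clusters. We know of no earlier minimax lower bound that depends on $\gamma$.

Theorem 5 uses the averaging argument of Auer et al. [2002], with a separate reference instance and stopping time for each level. The instances (4) resemble the nested constructions of Kleinberg et al. [2019] and a noisy form of the LeadingOnes function [Droste et al., 2006]. Lemma 1 builds on the waiting-time argument of Agrawal and Goyal [2017].

The uneven behaviour of Thompson sampling on equal arms was studied, without a tree, by Kalvit and Zeevi [2021] and Han [2026]. The lower bounds for UCT of Coquelin and Munos [2007] and Orseau and Munos [2024] are much larger than that of Theorem 8. They use trees that steer the learner away from the optimum, which dominance excludes.

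## 5 Conclusions

We have determined how the worst-case regret depends on the width-to-distance ratio, for both disjoint and hierarchical clusterings. TSC adapts to this ratio up to logarithmic factors. HTS does so on regular trees that are deep relative to $\gamma$, but it can be worse than standard Thompson sampling when $\gamma$ is very large.

Three questions remain. We do not know whether the factor $\sqrt{\log T}$ can be removed. Our upper bounds for Thompson sampling require means bounded away from $0$ and $1$. Finally, our proof gives a very small $\alpha$, and the best exponent is open.

## A Proofs

Give each arm an infinite i.i.d. reward sequence. Give each internal node independent uniform variables, one per child and visit, from which its samples are generated. Running the algorithm forever on the sub-tree of $v$ with this randomness defines the *local process* of $v$. The actual run uses an initial segment of it. Local processes of disjoint sub-trees are independent.

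Let $S_{v,n}$ be the total reward in the first $n$ local rounds of $v$, and let $m_{v,n}$ be the average mean of the arms played in them. By the Azuma–Hoeffding inequality,
$$P(|S_{v,n}/n-m_{v,n}|\ge z)\le2e^{-2nz^2}.\tag{5}$$
Let $F_{n,p}$ be the distribution function of $\mathrm{Bin}(n,p)$. A sample $\theta\sim\mathrm{Beta}(1+S,1+n-S)$ satisfies $P(\theta>p)=F_{n+1,p}(S)$. Hoeffding's inequality then gives
$$P(|\theta-S/n|\ge z)\le2e^{-2(n+1)z^2}.\tag{6}$$
For $p,q\in[1/4,3/4]$, the Bernoulli Kullback–Leibler divergence satisfies
$$D(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2.\tag{7}$$

### A.1 Lemma 1

Set $m_{v^*,0}=\mu^*$, and $m_{u,0}=y$ for $u\neq v^*$. Let $E$ be the event that, at every visit to $v$ up to time $T$, every child $u$ (including $v^*$) satisfies
$$|\theta_u-m_{u,n}|\le5\sqrt{\ell/(n+1)},$$
where $n$ is its number of previous visits. This is trivial for $n=0$. For $n\ge1$, apply (5) with $z=\sqrt{3\ell/n}$ and (6) with $z=\sqrt{3\ell/(n+1)}$. A union bound gives $P(E^c)\le4T^{-4}\le1/T$.

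**Step 1: waiting times.** Put
$$\delta_s=\frac{\eta}{2\sqrt{\ell(s+1)}},\qquad y_s=y+\delta_s\le1-\eta/2 .$$
Call a visit to $v$ *$s$-low* if $v^*$ has $s$ previous visits and all other children have samples at most $y_s$. Let $G_s$ count these visits up to time $T$.

Condition on the local process of $v^*$. At each $s$-low visit, the sample of $v^*$ exceeds $y_s$ with probability $p_s=F_{s+1,y_s}(S_{v^*,s})$. In that case $v^*$ is selected and no further $s$-low visit occurs. Hence $\mathbb E[G_s]\le\mathbb E\min\{T,1/p_s\}$.

The rewards of $v^*$ have conditional means at least $y$, so $S_{v^*,s}$ stochastically dominates $X\sim\mathrm{Bin}(s,y)$. Also $F_{s+1,y_s}\ge(1-y_s)F_{s,y_s}$. Therefore
$$\mathbb E[G_s]\le\frac2\eta\,\mathbb E\min\{T,\,1/F_{s,y_s}(X)\}.$$
The event $X<sy-\sqrt{s\ell}$ has probability at most $T^{-2}$. At a point $k\ge sy-\sqrt{s\ell}$, the likelihood ratio of $\mathrm{Bin}(s,y)$ to $\mathrm{Bin}(s,y_s)$ is
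$$\exp\Big(sD(y,y_s)+(sy-k)\log\frac{y_s(1-y)}{y(1-y_s)}\Big)\le\exp\big(O(s\delta_s^2+\delta_s\sqrt{s\ell})\big)=O(1).$$
For $X'\sim\mathrm{Bin}(s,y_s)$ we have $P(F_{s,y_s}(X')\le z)\le z$, so $\mathbb E\min\{T,1/F_{s,y_s}(X')\}\le1+\ell$. Together these give $\mathbb E[G_s]=O(\ell)$.

**Step 2: visits are balanced.** Work on $E$. Suppose that $u\ne v^*$ is selected at a visit that is not low, when $u$ and $v^*$ have $n$ and $s$ previous visits. Then $\theta_u>y_s$ and $m_{u,n}\le y$. So $\delta_s<5\sqrt{\ell/(n+1)}$, which means $n+1\le100\eta^{-2}\ell^2(s+1)$.

After the last such selection up to time $t$, the child $u$ is selected only at low visits. Up to time $t$ there are at most $\sum_{s\le N_{v^*,t}}G_s$ of those. Hence, for all $t\le T$,
$$N_{u,t}\le B_0(N_{v^*,t}+1),\qquad B_0=100\eta^{-2}\ell^2+\sum_{s<T}\frac{G_s}{s+1}.$$
By Step 1, $\mathbb E[B_0]=O(\ell^2)$.

**Step 3: regret.** Stay on $E$ and assume $N_{u,t}\ge1$. At the last selection of $u$ up to time $t$, let $n=N_{u,t}-1$ and $s$ be the previous counts of $u$ and $v^*$. Then $\theta_u\ge\theta_{v^*}$ and $n+1\le B_0(s+1)$, so
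$$m_{v^*,s}-m_{u,n}\le10\sqrt{\ell B_0/(n+1)}.$$
Since $m_{v^*,s}\ge y$, the left side of (2) is at most $1+n(y-m_{u,n})\le11\sqrt{\ell B_0N_{u,t}}$.

By the definition of $W$,
$$\mu^*-m_{v^*,s}\le\sqrt{2W/(s+1)}\le\sqrt{2WB_0/(n+1)}.$$
Therefore
$$R_{u,t}\le11\sqrt{\ell B_0N_{u,t}}+\sqrt{2WB_0N_{u,t}}\le\sqrt{123(W+\ell)B_0N_{u,t}}.$$
Take $B=123B_0$ on $E$. On $E^c$ take $B=T$, which makes (2) and (3) trivial. Then $\mathbb E[B]=O(\ell^2)$. ∎

### A.2 Theorem 2

We may assume $A^*+K\le T$, since $R_T\le T$. Apply Lemma 1 to the node $C^*$, where $y=\mu^*$, and call the resulting variable $B'$. Summing (2) over its arms with the Cauchy–Schwarz inequality gives
$$R_{C^*,t}\le\sqrt{\ell B'A^*N_{C^*,t}}\quad\text{for all }t\le T.$$
Thus $\mathbb E[R_{C^*,T}]=O(\sqrt{A^*T\ell^3})$.

Now apply Lemma 1 to the root. The last display shows that $W\le\ell B'A^*$, so $\mathbb E[W+\ell]=O(A^*\ell^3)$. For $a\in C\ne C^*$ we have $y-\mu_a\ge d_C$, and hence
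$$\Delta_a=w^*+(y-\mu_a)\le(1+\gamma_C)(y-\mu_a).\tag{8}$$
By (2), (3) and (8),
$$R_{C,T}\le\sqrt{BV_CN_{C,T}},\qquad V_C=\min\{\ell(1+\gamma_C)^2,\,W+\ell\}.$$
The counts $N_{C,T}$ sum to at most $T$. Applying Cauchy–Schwarz to the sum and then to the expectation gives
$$\mathbb E\sum_{C\ne C^*}R_{C,T}\le\mathbb E\sqrt{TB\textstyle\sum_CV_C}\le\sqrt{T\,\mathbb E[B]\textstyle\sum_C\mathbb E[V_C]}.$$
This proves the first bound. The second follows from
$$\sum_{C\ne C^*}\min\{(1+\gamma_C)^2,A^*\}\le2K+2K\min\{\gamma\sqrt{A^*},A^*\},\tag{9}$$
which holds because $(1+\gamma_C)^2\le2+2\gamma_C^2$ and $\min\{\gamma_C^2,A^*\}\le\gamma_C\sqrt{A^*}$. ∎

### A.3 Theorem 3

We use Theorem 5, which is proved independently in A.5. Write $A=A^*$.

On the tree with $(b_1,b_2)=(K+1,A)$, Assumption 2 implies Assumption 1. The condition on $T$ says that $\rho T\ge\sqrt{\Gamma T}$. The windows $\{1\}$ and $\{2\}$ therefore give the lower bounds $\Omega(\sqrt{KT})$ and $\Omega(\sqrt{AT})$.

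For the last term of $\Gamma$, put $k=\min\{K,\lfloor K\gamma/(2\sqrt A)\rfloor\}$. If $k=0$, this term is below $2A$ and we are done. Otherwise, apply Theorem 5 to $k+1$ of the clusters, with ratio $\sqrt A$ in place of $\gamma$ and with the window $\{1\}$. Here $h_1=(k+1)A$, and
$$\tfrac12K\min\{\gamma\sqrt A,A\}\le h_1\le\Gamma.$$
The theorem gives regret $\Omega(\sqrt{h_1T})$ on instances with $w^*\le\Delta\le\min\{1,\gamma\}/25$.

Give mean $1/4$ to all arms of the other $K-k$ clusters. These arms cannot help the learner. Their rewards can be simulated, and playing any other arm in their place lowers the regret. So the lower bound holds for the full instance.

Finally, $k$ sub-optimal clusters have ratio $\sqrt A$. The others have $d_C\ge1/4$ and thus ratio at most $4\gamma/25$. The average ratio is at most $k\sqrt A/K+4\gamma/25\le\gamma$, so Assumption 1 holds. ∎

### A.4 Theorem 4

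We may assume $H'\le T$, so every $b_i\le T$. Let $M_i$ and $R^{(i)}$ be the number of plays and the regret in layer $i$.

Apply Lemma 1 to $\mathcal T^*_{i-1}$. As in (8), the arms of layer $i$ satisfy $\Delta_a\le g(y-\mu_a)$. For $i=L$ they satisfy $\Delta_a=y-\mu_a$. Summing (2) over the children gives
$$R^{(i)}\le\sqrt{h'_iX_iM_i},\qquad \mathbb E[X_i]\le x,\tag{10}$$
for some random variables $X_i$ and $x=O(\ell^3)$. We show that (10) implies $\mathbb E[R_T]=O(\sqrt{xH'T})$.

Since $R^{(i)}\ge w_iM_i$, (10) gives $R^{(i)}\le h_i'X_i/w_i$ whenever $w_i>0$. Moreover $w_{i-1}\ge w_i+d_i\ge w_i/\rho$.

Fix $\epsilon>0$ and let $m\ge1$ be the first level with $w_m\le\epsilon$. It exists because $w_L=0$. Plays in $\mathcal T_m^*$ cost at most $\epsilon$ each, and $w_i\ge\epsilon\rho^{-(m-1-i)}$ for $1\le i<m$. Thus
$$\mathbb E[R_T]\le\epsilon T+\sqrt{xh_m'T}+\frac x\epsilon\sum_{i<m}h'_i\rho^{m-1-i}.$$
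Cut the last sum into windows of $\lfloor g\rfloor$ levels, counting back from $m-1$. Since $\rho^{\lfloor g\rfloor}\le e^{-1/2}$, the sum is at most $H'/(1-e^{-1/2})$. The choice $\epsilon=\sqrt{xH'/T}$ proves the first claim.

Flattening preserves Assumption 2. On every level $i$ of the flattened tree, the new value of $h_i'$ equals the original $h_i$. Its value of $H'$ is therefore at most $H$. ∎

### A.5 Theorem 5

Draw $\sigma$ uniformly among the leaves. Put $\epsilon=\Delta\rho^{j-1}$ and $m=\max I$. Every play outside $\mathcal T_m^*$ costs at least
$$\Delta\rho^{m-1}\ge\epsilon\rho^{g-1}\ge\epsilon/e.$$
Since $25\cdot16\,e<1100$, it suffices to show that the expected number of such plays is at least $T/16$.

Let $E$ be the event that $\mathcal T_m^*$ receives at least $T/2$ plays. If $P(E)\le7/8$ we are done, so assume $P(E)>7/8$.

Fix $i\in I$ and let $n_i=\lceil Th_i/(2H_I)\rceil$. Consider the first $n_i$ plays in $\mathcal T^*_{i-1}$, or all of them if there are fewer. Let $Y_i$ count those that fall in $\mathcal T^*_i$. We claim that
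$$\mathbb E[Y_i]\le\tfrac58n_i.\tag{11}$$

Condition on $\mathcal T^*_{i-1}=v$. This fixes the means outside $v$. Let $\mu^0$ be the instance with these means outside $v$ and with mean $3/4-\Delta\rho^{i-1}$ throughout $v$.

Fix $a\in v$ and put $k=\mathrm{lev}(a,\sigma)-(i-1)$. For $r\ge1$ we have $P(k\ge r)\le2^{1-r}/b_i$. Hence
$$\mathbb E[k^2]\le\frac1{b_i}\sum_{r\ge1}(2r-1)2^{1-r}=\frac6{b_i}.$$
If $\sigma\ne a$, then $|\mu_a^\sigma-\mu_a^0|=\Delta\rho^{i-1}(1-\rho^k)\le\epsilon k/g$. The case $\sigma=a$ has probability $1/(b_iA_i)$, and the difference is then at most $\epsilon$. So
$$\mathbb E_\sigma(\mu_a^\sigma-\mu^0_a)^2\le\frac{6\epsilon^2}{b_ig^2}+\frac{\epsilon^2}{b_iA_i}\le\frac{7\epsilon^2}{h_i}.\tag{12}$$

Stop the interaction when the policy chooses its $n_i$-th arm in $v$, before it sees the reward, or at time $T$ if that comes first. Let $P^0$ and $P^\sigma$ be the laws of the stopped history under $\mu^0$ and $\mu^\sigma$. Let $\tilde N_a$ count the observed rewards of arm $a$ in this history. By the chain rule,
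$$\mathrm{KL}(P^0,P^\sigma)=\sum_{a\in v}\mathbb E^0[\tilde N_a]\,D(\mu_a^0,\mu_a^\sigma).$$
The weights $\mathbb E^0[\tilde N_a]$ do not depend on $\sigma$ and sum to at most $n_i-1$. By (7), (12) and $\epsilon^2\le H_I/(625T)$,
$$\mathbb E_\sigma\mathrm{KL}(P^0,P^\sigma)\le\frac{Th_i}{2H_I}\cdot\frac{16}3\cdot\frac{7\epsilon^2}{h_i}<\frac1{32}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$.

Under $P^0$ the history is independent of $\sigma$, so $Y_i$ has average at most $n_i/b_i\le n_i/2$. Since $0\le Y_i\le n_i$, this proves (11).

On $E$, the node $\mathcal T^*_{i-1}$ receives at least $\lceil T/2\rceil\ge n_i$ plays. Layer $i$ therefore receives at least $n_i\mathbf 1_E-Y_i$ plays, which has expectation at least $n_i/4$. The layers $i\in I$ are disjoint and lie outside $\mathcal T_m^*$. Together they receive at least $\sum_{i\in I}n_i/4\ge T/8$ plays in expectation. ∎

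### A.6 Theorem 6

We treat Assumption 2 first and may assume $H\le T$. Call a node $u$ *accurate* if $|S_{u,n}-nm_{u,n}|\le2\sqrt{n\ell}$ for all $n\le T$. By (5), this fails with probability at most $2T^{-7}$. Let $r_i(n)$ be the regret of the first $n$ local rounds of $\mathcal T_i^*$.

Suppose that the children of $\mathcal T^*_{i-1}$ are accurate. By dominance, $v^*=\mathcal T^*_i$ is not deactivated in the first $T$ cycles. A sibling $u$ with $n+1\ge2$ visits survived cycle $n$, so $n(m_{v^*,n}-m_{u,n})\le8\sqrt{n\ell}$. Adding the last visit and arguing as in (8), a sibling with $s\le T$ visits has regret at most
$$\min\big\{9g\sqrt{\ell s},\ \ r_i(s)+9\sqrt{\ell s}\big\}.\tag{13}$$

Suppose also that $r_i(n)\le\beta_i\sqrt{A_i\ell n}$ for all $n\le T$. Summing over the $b_i$ children gives the same bound for $r_{i-1}$, with $\beta_{i-1}=\beta_i+9/\sqrt{A_i}$. We have $\beta_L=0$ and $A_i\ge2^{L-i}$. So we may take $\beta_i\le31$ whenever all nodes below $\mathcal T_i^*$ are accurate.

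By (13), a sibling with $s$ visits then has regret at most $40\sqrt{\min\{g^2,A_i\}\ell s}$. If $g^2\le A_i$, this conclusion needs only $b_i$ accurate nodes. Otherwise it needs at most $2b_iA_i$. In both cases the number is at most $2h_i\le2T$, so the conclusion fails with probability at most $1/T$.

Thus (10) holds with $h_i$ in place of $h_i'$ and with $x=O(\ell)$, taking $X_i=T$ on the failure event. The summation in A.4 gives $O(\sqrt{HT\ell})$.

Under Assumption 1 we may assume $\Gamma\le T$. With probability at least $1-1/T$, all clusters and all arms of $C^*$ are accurate. The same argument then gives
$$R_{C^*,T}\le9\sqrt{A^*\ell T},\qquad R_{C,T}\le40\sqrt{\min\{(1+\gamma_C)^2,A^*\}\,\ell N_{C,T}}.$$
Cauchy–Schwarz and (9) finish the proof. ∎

### A.7 Lemma 7

Write $n_v=N_{v,T}$ and $Z_v(s)=S_{v,s}-s/2$. All means equal $1/2$, so each $Z_v$ is a symmetric random walk with steps $\pm1/2$.

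The count $n_v$ depends on this walk. It is, however, a stopping time for the local process of $v$ once all randomness outside the sub-tree is revealed. By Davis [1970], every martingale $Z$ started at zero satisfies $\mathbb E\sup|Z|\le\kappa_0\,\mathbb E\sqrt{[Z]}$, where $[Z]$ is the sum of squared increments and $\kappa_0$ is absolute. Hence
$$\mathbb E\max_{s\le n_v}|Z_v(s)|\le\kappa_0\,\mathbb E\sqrt{n_v}.\tag{14}$$
Put $M=17\kappa_0$.

**Step 1: one node.** Fix an internal node $u$ and a real scale $m$. Let $s_0=\lfloor1.5m\rfloor$ and $s_1=\lfloor1.9m\rfloor$.

- The node $u$ is *regular* if, after $s_0$ local rounds, each child has at most $1.03m$ visits and its current walk value is at most $M\sqrt m$ in absolute value.
- The node $u$ is *skewed* if, after $s_1$ local rounds, some child has more than $1.03m$ visits.

We claim that there are absolute constants $q>0$ and $m_0\ge100$ such that the following holds for $m\ge m_0$. Given any first $s_0$ local rounds that make $u$ regular, $u$ is skewed with probability at least $q$.

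Let $x$ be a child with the fewest visits at local time $s_0$, and let $x'$ be the other child. Then $x$ has at most $0.75m$ visits. Between $s_0$ and $s_1$, both counts lie in $[0.4m,2m]$, and $s_1-s_0\le\lfloor m/2\rfloor$. The unused rewards of $x$ and $x'$ are independent fair coins, independent of the unused uniform variables of $u$.

Put $J=6(M+1)+16$ and consider three independent events:

1. The next $\lfloor m/20\rfloor$ steps of $Z_x$ sum to at most $-J\sqrt m$.
2. During the following $\lfloor m/2\rfloor$ steps, $Z_x$ stays within $\sqrt m$ of the value so reached.
3. During its next $\lfloor m/2\rfloor$ steps, $Z_{x'}$ stays within $\sqrt m$ of its current value.

By the central limit theorem, the first event has probability at least some absolute $q_1>0$ for all large $m$. By Kolmogorov's inequality, each of the others has probability at least $7/8$.

Fix reward sequences satisfying all three events. Once $x$ has received $\lfloor m/20\rfloor$ further visits, and until time $s_1$, the empirical mean of $x'$ exceeds that of $x$ by at least
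$$\frac{J-M-1}{2\sqrt m}-\frac{M+1}{0.4\sqrt m}=\frac8{\sqrt m}.$$
By (6) with $z=4/\sqrt m$, each such round selects $x$ with probability at most $4e^{-12.8}<1/100$. By Markov's inequality, with probability at least $0.9$ there are at most $m/20$ such selections.

In that case $x$ has at most $0.85m$ visits at time $s_1$. So $x'$ has at least $1.05m-1>1.03m$. The claim follows with $q=0.9(7/8)^2q_1$.

**Step 2: a block of levels.** Let $k$ be a constant to be chosen, and put $Q=2^k$. Take a node $v$ at least $k+1$ levels above the leaves. Let $U$ be the set of its $Q$ descendants $k$ levels below it, and let $X$ be the set of their $2Q$ children.

Put $\bar n=n_v/(2Q)$. Let $\mathcal B$ be the event that $|n_x-\bar n|\le\bar n/100$ for all $x\in X$. We show that, for a suitable $k$,
$$\mathbb E[\sqrt{n_v}\,\mathbf 1_{\mathcal B}]\le\tfrac12\mathbb E\sqrt{n_v}+\sqrt{2Qm_0}.\tag{15}$$

The case $\bar n<m_0$ accounts for the last term. Otherwise $\bar n\in[m,1.01m)$ for exactly one $m$ in the grid $\{1.01^rm_0:r=0,1,\dots\}$. On $\mathcal B$, every $x\in X$ then has between $0.99m$ and $1.03m$ visits. So every $u\in U$ has at least $s_1$ visits, and none is skewed at scale $m$. We distinguish two cases.

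*At least $Q/2$ nodes of $U$ are not regular.* Each of them has a child $x$ with $\max_{s\le n_x}|Z_x(s)|>M\sqrt m$. Hence
$$\sum_{x\in X}\max_{s\le n_x}|Z_x(s)|\ge\frac{QM\sqrt m}2\ge\frac M3\sqrt{Qn_v}.$$
By (14) and Cauchy–Schwarz, the left side has expectation at most $\kappa_0\sqrt{2Q}\,\mathbb E\sqrt{n_v}$. Over all $m$ together, this case therefore contributes at most
$$\frac{3\sqrt2\,\kappa_0}M\,\mathbb E\sqrt{n_v}\le\tfrac14\mathbb E\sqrt{n_v}.$$

*At least $Q/2$ nodes of $U$ are regular, and none is skewed.* Call this event $E_m$. It is defined by the local processes of $U$ alone.

For a fixed $m$, reveal the first $s_0$ local rounds of every $u\in U$ and all randomness outside their sub-trees. This determines which nodes are regular. It also determines whether $n_v\ge m$, because reaching the $\lceil m\rceil$-th visit to $v$ uses at most $s_0$ rounds of each $u$. The continuations of the nodes in $U$ are conditionally independent, so Step 1 gives
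$$P(E_m,\ n_v\ge m)\le(1-q)^{Q/2}P(n_v\ge m).$$
The grid is geometric, so this case contributes at most
$$\sum_m\sqrt{2.02\,Qm}\,(1-q)^{Q/2}P(n_v\ge m)\le202\sqrt{2.02\,Q}\,(1-q)^{Q/2}\,\mathbb E\sqrt{n_v}.$$
The constant $q$ does not depend on $k$. We fix $k$ so large that the coefficient on the right is at most $1/4$. This proves (15).

**Step 3: iteration.** We always have $\sum_{x\in X}\sqrt{n_x}\le\sqrt{2Qn_v}$, with equality only when the counts are equal. By compactness of the simplex, there is a constant $c=c(k)\in(0,1)$ such that the sum is at most $(1-c)\sqrt{2Qn_v}$ outside $\mathcal B$. With (15), this gives
$$\sum_{x\in X}\mathbb E\sqrt{n_x}\le(1-c/2)\sqrt{2Q}\,\mathbb E\sqrt{n_v}+O(1).$$

By symmetry, $\phi_i=\mathbb E\sqrt{n_v}$ depends only on the level $i$ of $v$. Define $\alpha>0$ by $2^{-\alpha(k+1)}=1-c/2$. Then
$$\phi_{i+k+1}\le2^{-(1/2+\alpha)(k+1)}\phi_i+O(1),\qquad\phi_0=\sqrt T.$$
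The sequence $\phi_i$ is non-increasing, so a final incomplete block costs only a constant factor. Iterating gives $\phi_L=O(1+N^{-1/2-\alpha}\sqrt T)$. ∎

### A.8 Theorem 8

Fix an arm $a$, and let $\psi\ge1$ be the upper bound in Lemma 7. Suppose first that all means equal $1/2$. Markov's inequality gives $P(N_{a,T}>16\psi^2)\le1/4$. Symmetry between $a$ and its sibling gives $P(N_{a,T}>T/2)\le1/2$. So the event
$$E=\big\{N_{a,T}\le\min\{T/2,\,16\psi^2\}\big\}$$
has probability at least $1/4$.

Now raise the mean of $a$ by $\Delta=1/(53\psi)$. The event $E$ depends on the reward sequence of $a$ only through its first $\lfloor16\psi^2\rfloor$ terms. By (7), the divergence between the two laws of these terms is at most $\frac{16}3\cdot16\psi^2\Delta^2<\frac1{32}$. By Pinsker's inequality, $E$ still has probability at least $1/8$. Hence
$$\mathbb E[R_T]\ge\frac{\Delta T}{16}=\Omega\big(\min\{T,\,N^{\alpha}\sqrt{NT}\}\big).$$

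It remains to make the dominance strict. Give each arm $a'\ne a$ the mean $\frac12+\Delta(1-\rho^{\mathrm{lev}(a',a)})$. This is a translate of (4), so it satisfies hierarchical strong dominance for every $\rho\in(0,1)$. As $\rho\to1$, it converges to the instance just analysed. For fixed $T$ the expected regret is continuous in the means, so at least half of the bound remains when $\rho$ is close enough to $1$. ∎
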